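# Online Learning for Optimal Stopping from Payoffs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping problems with independent values are easy to solve when the distributions are known. They remain easy to learn when every inspected value is revealed. Much less is understood when the learner deploys a stopping rule and sees only its payoff. With $n$ boxes and $T$ rounds, the best known regret bounds under this feedback are $\tilde O(n^3\sqrt T)$ for the prophet inequality problem and $\tilde O(n^{4.5}\sqrt T)$ for Pandora's box. The known lower bounds are $\Omega(\sqrt T)$ and $\Omega(\sqrt{nT})$. We show that for long horizons the minimax regret of both problems is $\tilde\Theta(n\sqrt T)$. The upper bounds are attained by one polynomial-time posterior sampling algorithm, `PS-Stop`, which replaces the unobserved inspection counts by pseudo-counts.

## 1 Introduction

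In optimal stopping, an agent inspects random values one at a time and decides when to settle for one. The two basic models are the prophet inequality problem, where the order is fixed and a rejected value is lost, and Pandora's box, where the agent chooses the order and pays for each inspection. When the distributions are unknown and the problem is faced repeatedly, performance is measured by regret against the optimal rule.

Most work on this question lets the learner see the inspected values. Gatmiry, Kesselheim, Singla and Wang (2024) introduced the bandit version, in which only the payoff is reported. The learner is not told which boxes were inspected or which one was accepted, so it cannot count its visits to a box. They nevertheless obtained regret $\tilde O(n^3\sqrt T)$ for the prophet problem and $\tilde O(n^{4.5}\sqrt T)$ for Pandora's box with bounded payoffs. Their lower bounds are $\Omega(\sqrt T)$ and $\Omega(\sqrt{nT})$. To our knowledge, the correct dependence on $n$ has remained open.

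We determine it for long horizons. For the prophet problem, `PS-Stop` has regret $\tilde O(n\sqrt T+n^4T^{1/3})$. For Pandora's box with nonzero costs at least $c$, it has regret $\tilde O(n\sqrt T+n^4(T/c)^{1/3})$. We prove $\Omega(n\sqrt T)$ lower bounds for both problems.

The algorithm resembles that of Jafarnia-Jahromi, Jain and Nayyar (2021) for partially observable MDPs. They run posterior sampling with each hidden visit count replaced by its expectation, a *pseudo-count*. They then show that pseudo-counts control true counts up to a factor, outside an event of small probability. We borrow their term and their focus on hidden counts, but our method differs in two ways. First, we compute pseudo-counts under a coarse empirical model and use them as features, which turns the problem into an $n$-dimensional linear bandit. Second, we compare true and pseudo-counts only after weighting each decision by its loss. The probability of the exceptional event is then multiplied by the error in the thresholds, and both are small.

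### 1.1 Related Literature

The relevant work falls into two areas: learning to stop, and linear bandits.

**Learning to stop.** Guo et al. (2021) and Jin et al. (2024) study learning from full samples, and the former compare product distributions in Hellinger distance, as we do. When inspected values are revealed, Agarwal et al. (2024) obtain $\sqrt T$ regret for a broad class of problems, and Liu et al. (2025) obtain $\tilde O(\sqrt{nT})$ for both of ours. Our lower bounds therefore show that hiding the inspections costs at least a factor $\sqrt n$, up to logarithms. We take the initial probing of each box from Gatmiry et al. (2024). Our regret decomposition for Pandora's box refines the amortization of Kleinberg et al. (2016). Kim and Perchet (2026) study competitive ratios under noisy observations, which is a different objective.

**Linear bandits.** Efroni et al. (2021) use observed visit counts as features for regressing total reward. Liu et al. (2023) introduced misspecification proportional to the suboptimality gap, which is the kind that arises here. Standard frequentist analyses of linear Thompson sampling give $n^{3/2}\sqrt T$ (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). We avoid the extra $\sqrt n$ by freezing the mean during an episode. The analysis combines the Gaussian-width view of Wagenmaker et al. (2021) with an induction over episodes in the style of Simchi-Levi and Xu (2022). Our lower bounds embed a hypercube bandit (Dani et al., 2007) in a stopping problem.

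## 2 Preliminaries

There are $n$ boxes with independent values $X_i\sim F_i$ in $[0,1]$. The $F_i$ are arbitrary and may have atoms. A *rule* is a vector of thresholds $\tau\in\mathbb R^n$. We write $I_i$ for the indicator that box $i$ is inspected. It is a function of the values other than $X_i$.

In the **prophet problem**, boxes are inspected in the order $1,\dots,n$, and the first value with $X_i>\tau_i$ is accepted. The payoff $Y$ is that value, or $0$ if there is none. Let $V_{n+1}=0$ and $V_i=\mathbb E\max(X_i,V_{i+1})$. The rule $\sigma_i=V_{i+1}$ is optimal.

In **Pandora's box**, box $i$ has a known cost $c_i\ge0$, and we normalize $\sum_ic_i\le1$. Boxes are considered in decreasing order of $\tau_i$, with ties broken by label. The next box $i$ is opened if the best value so far, initially $0$, is below $\tau_i$. Otherwise the search ends. The payoff $Y$ is the best value found minus the costs paid. Define $\sigma_i$ by $\mathbb E(X_i-\sigma_i)_+=c_i$, and put $\sigma_i=2$ if $c_i=0$. This rule is optimal among all adaptive strategies (Weitzman, 1979).

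In both problems $Y\in[-1,1]$. Let $R(\tau)=\mathbb EY$ and $\Delta(\tau)=R(\sigma)-R(\tau)$. Define

$$w_i(x)=(x-\sigma_i)_+,\qquad g_i=\mathbb E\,w_i(X_i),\qquad N_\tau(y)=\#\{i:\min(\sigma_i,\tau_i)\le y<\max(\sigma_i,\tau_i)\}.$$

Note that $\int N_\tau(y)\,dy=\|\tau-\sigma\|_1$. The following decomposition, proved in Appendix A, lets us treat the two problems together.

**Lemma 1.** *There are functions $\ell_y(\tau,X)$, and a bounded function $Z(X)$ that does not depend on $\tau$, such that for every rule $\tau$ and every $X\in[0,1]^n$,*

$$Y=Z+\sum_iI_i\big(w_i(X_i)-g_i\big)-\int_{\mathbb R}\ell_y\,dy,\qquad 0\le\ell_y\le N_\tau(y).\tag{1}$$

*For fixed $\tau$ and $y$, the function $\ell_y$ depends on each $X_i$ only through a partition of $[0,1]$ into at most $J$ intervals. Here $J=3$ for the prophet problem and $J=n+2$ for Pandora's box.*

**The learning protocol.** The learner knows $n$, $T$ and the costs, but not the $F_i$. In round $t$ it chooses a rule $\tau^t$, which is run on fresh values. It observes only the payoff. Its regret is

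$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta(\tau^t).$$

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 The `PS-Stop` Algorithm

The algorithm uses a cutoff $c\in[T^{-1/2},1]$ and scale factors $\alpha_i$. For the prophet problem, $c=1$ and $\alpha_i=1$. For Pandora's box, $\alpha_i=\sqrt{c_i}$. We assume for now that every cost is either $0$ or at least $c$. Section 5 removes this assumption.

A box can be *probed* by a rule that accepts, or opens, that box alone. The payoff then reveals $X_i$. The algorithm begins with $m$ probes of each box. Let $\hat F_i$ be the resulting empirical distributions, let $\hat{\mathbb E}$ denote expectation under their product, and let $\hat R(\tau)=\hat{\mathbb E}Y$.

**Definition 1.** The *pseudo-count* of box $i$ under rule $\tau$ is $\hat q_i(\tau)=\hat{\mathbb E}I_i$. The *feature vector* of $\tau$ is $x(\tau)=(\alpha_i\hat q_i(\tau))_{i\le n}\in[0,1]^n$.

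For $\theta\in\mathbb R^n$, let

$$f_\theta(\tau)=\hat R(\tau)+\langle\theta,x(\tau)\rangle.$$

This is the value of $\tau$ in the empirical model when inspecting box $i$ earns a bonus $\alpha_i\theta_i$. We use the following maximizer $\tau(\theta)$.

- For the prophet problem, set $U_{n+1}=0$ and $U_i=\theta_i+\hat{\mathbb E}\max(X_i,U_{i+1})$. Take $\tau_i(\theta)=U_{i+1}$.
- For Pandora's box, solve $\hat{\mathbb E}(X_i-\tau_i)_+=c_i-\alpha_i\theta_i$. If the right side is not positive, take $\tau_i=2$, so that the box is always opened.

With $C_0$ a sufficiently large absolute constant, the parameters are

$$L=4+2\log(nT),\quad \beta=42L,\quad m=\big\lceil C_0n^3L^4(T/c)^{1/3}\big\rceil,\quad \lambda=\frac m{9nL},\quad T_k=2^{k-1}\lceil128L\rceil.$$

These choices give $\lambda\ge n$ and $mc\ge C_0n^3L^4$.

> **Algorithm 1: `PS-Stop`** (halts after $T$ rounds)
>
> Probe each box $m$ times. Set $\mu_1=0$.
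>
> For episodes $k=1,2,\dots$:
>
> 1. Set $\bar\tau=\tau(\mu_k)$ and $\Lambda_1=\lambda I$.
> 2. For steps $t=1,\dots,T_k$:
>    - Draw $\xi_t\sim\mathcal N(0,\beta^2\Lambda_t^{-1})$ and set $\tau^t=\tau(\mu_k+\xi_t)$.
>    - Play $\tau^t$ and $\bar\tau$ for one round each, receiving $Y_t$ and $\bar Y_t$.
>    - Set $z_t=x(\tau^t)-x(\bar\tau)$ and $o_t=Y_t-\bar Y_t-\hat R(\tau^t)+\hat R(\bar\tau)$.
>    - Set $\Lambda_{t+1}=\Lambda_t+z_tz_t^\top$.
> 3. Set $\mu_{k+1}=\Lambda_{T_k+1}^{-1}\sum_to_tz_t$.

The sampling distribution has the form of a Gaussian posterior for the bonuses, though no prior on the $F_i$ is assumed. Its covariance is updated at every step from the pseudo-counts. Its mean is updated only between episodes, so the rules played in an episode do not depend on that episode's payoffs.

Both $\hat R(\tau)$ and $x(\tau)$ are computed by a forward recursion over the boxes, which for Pandora's box also tracks the best value so far. The algorithm therefore uses $\mathrm{poly}(n,T)$ arithmetic operations.

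## 4 Fixed-Order Case (Prophet Inequality)

**Theorem 1.** *For every instance of the prophet problem, `PS-Stop` satisfies*

$$\mathrm{Reg}_T=O\big(nL^2\sqrt T+n^4L^4T^{1/3}\big).$$

**Theorem 2.** *Let $n\ge4$ and $T\ge n^{10}$. Every learner has regret $\Omega(n\sqrt T)$ on some instance of the prophet problem.*

Thus the minimax regret is $\tilde\Theta(n\sqrt T)$ for $T\ge n^{18}$. Up to logarithms, Theorem 1 is also at least as good as $n^3\sqrt T$ whenever that bound is nontrivial, namely for $T\ge n^6$.

Some polynomial condition on $T$ is necessary in Theorem 2. Since $\tilde O(\varepsilon^{-2})$ samples per box give an $\varepsilon$-optimal rule (Jin et al., 2024), probing and then committing has regret $\tilde O(n^{1/3}T^{2/3})$. This is smaller than $n\sqrt T$ when $T\ll n^4$. Theorem 2 is proved in Appendix B.3.

### 4.1 Proof of Theorem 1

The three lemmas below hold for both problems. We may assume $nm\le T$, since otherwise the regret is at most $2T\le2nm$. Define

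$$\theta^*_i=\big(g_i-\hat{\mathbb E}\,w_i(X_i)\big)/\alpha_i.$$

For a box of cost zero, $w_i$ vanishes on $[0,1]$ and we put $\theta_i^*=0$. The first lemma describes the accuracy of the probes and is proved in Appendix B.1.

**Lemma 2.** *With probability at least $1-3ne^{-L}$, we have $\|\theta^*\|_2\le\lambda^{-1/2}$, and for every $i$ and every interval $A$,*

$$\Big(\sqrt{F_i(A)}-\sqrt{\hat F_i(A)}\Big)^2=O(L/m).\tag{2}$$

The key lemma says that the bonuses $\theta^*$ make the empirical model reproduce the true gaps with small *relative* error near the optimum.

**Lemma 3.** *The rule $\sigma$ maximizes $f_{\theta^*}$. Let $\hat\Delta(\tau)=f_{\theta^*}(\sigma)-f_{\theta^*}(\tau)$. If (2) holds, then for every rule $\tau$ and every $\kappa\in(0,1]$,*

$$|\Delta(\tau)-\hat\Delta(\tau)|\le\kappa\hat\Delta(\tau)+O\Big(\frac{nJL}{\kappa m}\,\|\tau-\sigma\|_1\Big).\tag{3}$$

*Proof.* Under either product distribution, $I_i$ is independent of $X_i$. Hence the sum in (1) has mean $0$ under $\mathbb E$ and mean $-\langle\theta^*,x(\tau)\rangle$ under $\hat{\mathbb E}$. Since $N_\sigma=0$, the integral in (1) vanishes at $\tau=\sigma$. Therefore

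$$\Delta(\tau)=\int\mathbb E\ell_y\,dy,\qquad \hat\Delta(\tau)=\int\hat{\mathbb E}\ell_y\,dy\ge0.\tag{4}$$

Fix $y$. Let $P$ and $\hat P$ be the two distributions on the cells of the product partition in Lemma 1, and let $h=\|\sqrt P-\sqrt{\hat P}\|_2$. Squared Hellinger distance is subadditive over products, so (2) gives $h^2=O(nJL/m)$. The triangle inequality in the norm weighted by $\ell_y$ gives

$$\Big|\sqrt{\mathbb E\ell_y}-\sqrt{\hat{\mathbb E}\ell_y}\Big|\le h\sqrt{N_\tau(y)}.$$

Consequently,

$$|\mathbb E\ell_y-\hat{\mathbb E}\ell_y|\le2h\sqrt{N_\tau(y)\,\hat{\mathbb E}\ell_y}+h^2N_\tau(y)\le\kappa\,\hat{\mathbb E}\ell_y+\frac{2h^2}{\kappa}N_\tau(y).$$

Integrating over $y$ proves (3). ∎

The last lemma, proved in Appendix B.2, shows that the episodes tolerate errors of this form. From now on, put

$$Q=2\beta nL=84nL^2,\qquad \kappa=\frac1{30Q},\qquad \varrho=2\beta\sqrt{nL/\lambda}=\frac{3Q}{\sqrt m}.$$

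**Lemma 4.** *Fix the probe data. Suppose that $\|\theta^*\|_2\le\lambda^{-1/2}$ and that*

$$|\Delta(\tau(\theta))-\hat\Delta(\tau(\theta))|\le\kappa\hat\Delta(\tau(\theta))+T^{-1/2}\quad\text{whenever }\|\theta-\theta^*\|_2\le\varrho.\tag{5}$$

*Then the expected regret incurred after the probes is $O(Q\sqrt T)$.*

*Proof of Theorem 1.* We verify (5) on the event of Lemma 2. Since $g_i=V_i-V_{i+1}$, backward induction gives $U_i=V_i$ when $\theta=\theta^*$. Thus $\tau(\theta^*)=\sigma$.

The map $u\mapsto\hat{\mathbb E}\max(X_i,u)$ is 1-Lipschitz, so $|\tau_i(\theta)-\sigma_i|\le\|\theta-\theta^*\|_1$. For $\|\theta-\theta^*\|_2\le\varrho$, this gives $\|\tau(\theta)-\sigma\|_1\le n^{3/2}\varrho$. With $J=3$, the last term in (3) is

$$O\big(n^{5/2}LQ^2m^{-3/2}\big)=O\big(n^{9/2}L^5m^{-3/2}\big).$$

This is at most $T^{-1/2}$ when $C_0$ is large enough, so Lemma 4 applies. The probes cost at most $2nm$, and the failure of Lemma 2 costs $O(nTe^{-L})=O(1)$. ∎

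## 5 Free-Order Case (Pandora's Box)

We now allow arbitrary costs. Given the cutoff $c$, the algorithm treats every cost below $c$ as zero.

**Theorem 3.** *For every instance of Pandora's box and every $c\in[T^{-1/2},1]$, `PS-Stop` satisfies*

$$\mathrm{Reg}_T\le O\big(nL^2\sqrt T+n^4L^4(T/c)^{1/3}\big)+T\sum_{i:\,c_i<c}c_i.$$

If $c$ is the smallest nonzero cost, the last term vanishes. The regret is then $\tilde O(n\sqrt T)$ for $T\ge n^{18}/c^2$.

Taking instead $c=n^{9/4}/\sqrt T$ gives $\tilde O(n^{13/4}\sqrt T)$ uniformly over costs and horizons. If this $c$ exceeds $1$, that bound is trivial.

**Theorem 4.** *Let $n\ge2$ and $T\ge n^{10}$. Suppose one box is free and the others cost $1/(8n)$. Every learner has regret $\Omega(n\sqrt T)$ for some distributions. This holds even if it may choose any deterministic adaptive search strategy in each round.*

Theorem 4 is proved in Appendix C.

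### 5.1 Proof of Theorem 3

Setting the costs below $c$ to zero can only raise the optimal value. After the probes, the algorithm always opens these boxes. Its payoffs in the two instances therefore differ by the constant $\sum_{c_i<c}c_i$, which cancels in $Y_t-\bar Y_t$. This accounts for the last term, and we may assume that every nonzero cost is at least $c$.

We again verify (5) on the event of Lemma 2. Let $\|\theta-\theta^*\|_2\le\varrho$. Free boxes have $\tau_i(\theta)=\sigma_i=2$. For any other box, $mc\ge C_0n^3L^4$ gives

$$|\theta_i|,\ |\theta_i^*|\le2\varrho\le\sqrt c/2\le\alpha_i/2.$$

Write $\hat G_i(y)=\hat{\mathbb E}(X_i-y)_+$. Then

$$\hat G_i(\tau_i(\theta))=c_i-\alpha_i\theta_i,\qquad \hat G_i(\sigma_i)=c_i-\alpha_i\theta_i^*.$$

Both values are at least $c_i/2$. Between the two points, $\hat G_i$ decreases at rate $\hat F_i((y,\infty))\ge\min\{1,\hat G_i(y)\}\ge c_i/2$. Hence

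$$|\tau_i(\theta)-\sigma_i|\le\frac{2|\theta_i-\theta_i^*|}{\sqrt{c_i}},\qquad \|\tau(\theta)-\sigma\|_1\le2\varrho\sqrt{n/c}.$$

With $J=n+2$, the last term in (3) is $O(n^{9/2}L^5m^{-3/2}c^{-1/2})$, which is at most $T^{-1/2}$ for large $C_0$. Lemma 4 applies, and we conclude as in Theorem 1. ∎

## 6 Conclusions

With payoffs as the only feedback, the long-horizon minimax regret of the prophet problem and of Pandora's box is $\tilde\Theta(n\sqrt T)$. A coarse model supplies the pseudo-counts, and only one number per box has to be learned precisely.

Two questions remain. We have not optimized the horizons at which the upper and lower bounds meet, so the minimax rate at intermediate $T$ is open. For Pandora's box with costs that shrink like $T^{-1/2}$, we obtain only $\tilde O(n^{13/4}\sqrt T)$.

## A Regret Decomposition

This appendix proves Lemma 1.

**Prophet problem.** Since $g_i=V_i-V_{i+1}$ and $\sigma_i=V_{i+1}$, telescoping gives

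$$Y=V_1+\sum_iI_i\big[\mathbf 1\{X_i>\tau_i\}(X_i-\sigma_i)-g_i\big].$$

Thus (1) holds with $Z=V_1$ and

$$\ell_y=\sum_iI_i\big[\mathbf 1\{\sigma_i\le y<X_i\le\tau_i\}+\mathbf 1\{\tau_i<X_i\le y<\sigma_i\}\big].$$

In words, each decision that differs from that of $\sigma$ contributes $|X_i-\sigma_i|$ to $\int\ell_y\,dy$. Clearly $0\le\ell_y\le N_\tau(y)$. The value $X_i$ enters only through comparisons with $y$ and $\tau_i$, so $J=3$.

**Pandora's box.** Let $M$ be the best value found, with $M=0$ if nothing is opened. Let $Z=\max\{0,\max_i\min(X_i,\sigma_i)\}$. Since $g_i=c_i$ and $Y=M-\sum_iI_ic_i$, the identity in (1) holds with

$$\ell_y=\mathbf 1\{Z>y\}-\mathbf 1\{M>y\}+\sum_iI_i\mathbf 1\{\sigma_i\le y<X_i\}.$$

The value $X_i$ enters only through comparisons with $y,\tau_1,\dots,\tau_n$, so $J=n+2$.

If $y<0$, the first two terms cancel. Every opened box has $\tau_i>0>y$, so $0\le\ell_y\le N_\tau(y)$.

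Now let $y\ge0$. If $M>y$, some opened box $j$ has $X_j>y$. Either $\sigma_j>y$, which gives $Z>y$, or $j$ is counted in the sum. Hence $\ell_y\ge0$. For the upper bound there are two cases.

*Some box with $\tau_i>y$ has $X_i>y$.* The first such box in the order is opened, so $M>y$. No box with threshold at most $y$ is opened. Thus $\ell_y\le\#\{i:\sigma_i\le y<\tau_i\}\le N_\tau(y)$.

*No box with $\tau_i>y$ has $X_i>y$.* The search ends as soon as a value above $y$ is found, so the sum is at most $\mathbf 1\{M>y\}$. Thus $\ell_y\le\mathbf 1\{Z>y\}$. If $Z>y$, some box has $X_i>y$ and $\sigma_i>y$. That box has $\tau_i\le y$, so $N_\tau(y)\ge1$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 2

Let $\alpha_i>0$. The variable $w_i(X_i)-w_i(0)$ lies in $[0,1]$ and has mean at most $\alpha_i^2$, so its variance is at most $\alpha_i^2$. By Bernstein's inequality and $m\alpha_i^2\ge L$, with probability at least $1-2e^{-L}$,

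$$|\theta_i^*|\le\sqrt{2L/m}+\frac L{m\alpha_i}\le3\sqrt{L/m}.$$

If this holds for all $i$, then $\|\theta^*\|_2^2\le9nL/m=1/\lambda$.

For (2), we use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathcal S$, with probability at least $1-\delta$, every set $A$ in the class satisfies

$$|F(A)-\hat F(A)|\le2\sqrt{\max\{F(A),\hat F(A)\}\,\frac{\log\mathcal S(2m)+\log(8/\delta)}m}.$$

For intervals, $\mathcal S(2m)\le(2m+1)^2$. Take $\delta=e^{-L}$, use $m\le T$, and divide by $\sqrt{F(A)}+\sqrt{\hat F(A)}$. A union bound over the boxes completes the proof. ∎

### B.2 Proof of Lemma 4

Write $\|v\|_\Lambda^2=v^\top\Lambda v$ and $r_k=7Q/\sqrt{T_k}$. We show by induction that, with high probability, every episode starts with

$$|\langle\mu_k-\theta^*,x(\tau)-x(\sigma)\rangle|\le\tfrac12\hat\Delta(\tau)+r_k\ \ \text{for all }\tau,\qquad \|\mu_k-\theta^*\|_2\le5\sqrt{nL/\lambda}.\tag{6}$$

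For $k=1$, this follows from $\|\theta^*\|_2\le\lambda^{-1/2}$ and $\sqrt{n/\lambda}\le1\le r_1$.

Condition on a history satisfying (6) at the start of episode $k$. Define

$$z(\tau)=x(\tau)-x(\bar\tau),\qquad D(\tau)=f_{\mu_k}(\bar\tau)-f_{\mu_k}(\tau),\qquad \Psi(v)=\max_\tau\big[\langle v,z(\tau)\rangle-D(\tau)\big].$$

The $\hat F_i$ have finite support, so the maximum is over finitely many affine functions. Both $D$ and $\Psi$ are nonnegative, $\Psi$ is convex, and $\Psi(0)=0$.

By (6), $D(\tau)-D(\sigma)$ lies between $\frac12\hat\Delta(\tau)-r_k$ and $\frac32\hat\Delta(\tau)+r_k$. Taking $\tau=\bar\tau$ bounds $D(\sigma)$, and we obtain

$$D(\sigma)\le r_k,\qquad \tfrac12\hat\Delta(\tau)-r_k\le D(\tau)\le\tfrac32\hat\Delta(\tau)+2r_k.\tag{7}$$

**Bounding the regret of the episode.** The rule $\tau^t$ attains the maximum in $\Psi(\xi_t)$. Hence

$$\Psi(\xi_t)+D(\tau^t)=\langle\xi_t,z_t\rangle\le\|\xi_t\|_{\Lambda_t}\|z_t\|_{\Lambda_t^{-1}}.$$

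At each step, $\|\xi_t\|_{\Lambda_t}\le\beta\sqrt{2nL}$ except with probability $2ne^{-L}$. Assume this holds throughout the episode. Since $\|z_t\|_2^2\le n\le\lambda$, the elliptical potential inequality (Abbasi-Yadkori et al., 2011, Lemma 11) gives

$$\sum_t\|z_t\|_{\Lambda_t^{-1}}^2\le2n\log(1+T/\lambda)\le2nL.$$

It follows that

$$\sum_t\Psi(\xi_t)^2\le Q^2,\qquad \sum_tD(\tau^t)^2\le Q^2.\tag{8}$$

Put $a_t=\hat\Delta(\tau^t)+\hat\Delta(\bar\tau)$. By (7), $a_t\le2D(\tau^t)+4r_k$, so $\|a\|_2\le30Q$.

Both $\mu_k$ and $\mu_k+\xi_t$ are within $(5+\sqrt2\beta)\sqrt{nL/\lambda}\le\varrho$ of $\theta^*$. Thus (5) applies to every rule played. If the episode executes $T_k'\le T_k$ steps, its regret is at most

$$2\|a\|_1+2T_k'/\sqrt T\le(60Q+2)\sqrt{T_k'}.\tag{9}$$

It remains to prove (6) for $k+1$, assuming that the episode is completed.

**Bounding the effect of a final perturbation.** Let $\Lambda=\Lambda_{T_k+1}$ and $\eta=4Q/\sqrt{T_k}$. Consider the symmetric convex set

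$$K=\{v:\Psi(v)\le\eta,\ \Psi(-v)\le\eta\}.$$

Let $\xi\sim\mathcal N(0,\beta^2\Lambda^{-1})$ be a fresh draw. We claim that, except on an event of probability $e^{-L}$, the matrix $\Lambda$ is such that $\mathbb P(\xi\in K)\ge3/4$.

Let $p_t$ be the conditional probability of $\Psi(\xi_t)>\eta$ given the earlier draws. By the Azuma–Hoeffding inequality and $T_k\ge128L$, with probability at least $1-e^{-L}$,

$$\#\{t:\Psi(\xi_t)>\eta\}\ge\sum_tp_t-T_k/16.$$

Suppose $\mathbb P(\xi\in K)<3/4$. Enlarging the covariance of a centered Gaussian can only lower the probability of a symmetric convex set (Anderson, 1955). Since $\Lambda_t\preceq\Lambda$, symmetry then gives $p_t>1/8$ for all $t$. Hence $\sum_t\Psi(\xi_t)^2>T_k\eta^2/16=Q^2$, contradicting (8). This proves the claim.

Condition now on all the Gaussian draws of the episode, with the preceding events in force. Let $|v|_K=\inf\{s>0:v\in sK\}$. This seminorm is the supremum of the linear functionals bounded by $1$ on $K$.

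Each such functional, evaluated at $\xi$, lies in $[-1,1]$ with probability at least $3/4$. Its standard deviation is therefore at most $1$, and so

$$|v|_K\le\|v\|_\Lambda/\beta.\tag{10}$$

Thus $|\xi|_K$ is a 1-Lipschitz function of a standard Gaussian vector, with median at most $1$. Gaussian concentration gives $\mathbb P(|\xi|_K>1+s)\le e^{-s^2/2}$, and hence

$$\mathbb E\,e^{|\xi|_K}\le14.\tag{11}$$

**Bounding the estimation error.** We have $o_t=\langle\theta^*,z_t\rangle+e_t+\omega_t$, where

$$e_t=[\hat\Delta(\tau^t)-\Delta(\tau^t)]-[\hat\Delta(\bar\tau)-\Delta(\bar\tau)].$$

The rules played are determined by the Gaussian draws. The noise terms $\omega_t$ are therefore conditionally independent and centered, and each lies in an interval of length $4$. By (5),

$$\|e\|_2\le\kappa\|a\|_2+2\sqrt{T_k/T}\le3.$$

Write $u=\mu_{k+1}-\theta^*=b+\nu$, with

$$b=\Lambda^{-1}\Big(\sum_te_tz_t-\lambda\theta^*\Big),\qquad \nu=\Lambda^{-1}\sum_t\omega_tz_t.$$

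Then $\|b\|_\Lambda\le\|e\|_2+\sqrt\lambda\|\theta^*\|_2\le4$.

The expectation of a convex function of $(\omega_t)$ does not decrease if each $\omega_t$ is replaced by $4$ times an independent random sign. By Jensen's inequality, it does not decrease if the signs are then replaced by independent $\mathcal N(0,\pi/2)$ variables.

After these replacements, $\beta\nu/6$ becomes a centered Gaussian vector with covariance at most $(8\pi/36)\beta^2\Lambda^{-1}\preceq\beta^2\Lambda^{-1}$. Hence (11) gives $\mathbb E\exp(|\beta\nu/6|_K)\le14$. Except with probability $14e^{-L}$, we have $|\nu|_K\le6L/\beta$. Combining this with (10),

$$|6u|_K\le(36L+24)/\beta\le1.$$

Thus $6|\langle u,z(\tau)\rangle|\le\eta+D(\tau)$ for every $\tau$. Applying this to both $\tau$ and $\sigma$, and using (7),

$$|\langle u,x(\tau)-x(\sigma)\rangle|\le\frac{2\eta+D(\tau)+D(\sigma)}6\le\frac{\hat\Delta(\tau)}4+\frac\eta3+\frac{r_k}2.$$

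Since $\frac43+\frac72<7/\sqrt2$, the last two terms sum to at most $r_{k+1}$. This proves the first part of (6).

For the second part, apply Hoeffding's inequality to each coordinate of $\Lambda^{1/2}\nu$. Except with probability $2ne^{-L}$, this gives $\|\nu\|_\Lambda\le\sqrt{8nL}$. Hence

$$\|u\|_2\le(\sqrt{8nL}+4)/\sqrt\lambda\le5\sqrt{nL/\lambda}.$$

The induction is complete. All failure events together have probability $O(nTe^{-L})$ and contribute $O(1)$ to the regret. Summing (9) over the geometrically growing episodes gives $O(Q\sqrt T)$. ∎

### B.3 Proof of Theorem 2

We verify the hypotheses of Lemma 5 in Appendix D, with $\varepsilon=\varepsilon_0/\sqrt T$ as defined there. Let

$$d=\lfloor(n-1)/3\rfloor,\qquad p=\frac1{100d},\qquad \delta=d\varepsilon\le p/10.$$

For $s\in\{\pm1\}^d$, put $u_j=1+s_j\delta$ and $v_j=1-\frac12(1-p)^{2(d-j)+1}$. The instance has $d$ consecutive blocks. Block $j$ consists of three boxes:

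1. The first has value $0$ with probability $(1-p)/u_j$, and $1$ otherwise.
2. The second has value $v_j$ with probability $pu_j$, and $0$ otherwise.
3. The third has value $0$ with probability $(1-p)u_j$, and $1$ otherwise.

A final box has value $1/2$. Any unused boxes come first and have value $0$. Every box in a block is nonzero with probability between $p/2$ and $1.2p$. Consequently, $V_{i+1}\in[0.5,0.52]$ for all $i<n$.

Call a rule *regular* if its thresholds reject every zero, accept every $1$ that can occur, and accept the final value.

**Regular rules.** Such a rule is described by the set $S$ of blocks in which it accepts $v_j$. Let $\Pi_j=\prod_{l\in S,\,l<j}(1-pu_l)$. Then

$$\mathbb P(Y=v_j)=p(1-p)^{2j-1}\Pi_j\quad(j\in S),\qquad \mathbb P(Y=\tfrac12)=(1-p)^{2d}\Pi_{d+1},$$

and otherwise $Y=1$. Put $w=\frac12(1-p)^{2d}\ge0.49$. Using $\Pi_{d+1}=1-\sum_{j\in S}pu_j\Pi_j$, we obtain

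$$R=1-w+\frac{w\varepsilon}{100}\sum_{j\in S}s_j\Pi_j.$$

By Lemma 6, the gap is $\Omega(\varepsilon)$ times the number of indices at which $S$ disagrees with $\{j:s_j=1\}$.

Flipping one sign multiplies each displayed probability by $1+O(\varepsilon)$. It therefore changes $\mathbb P(Y=1)$ by $O(\varepsilon)$. Every block is reached with probability at least $0.96$, so $\mathbb P(Y=1)\ge0.96\,dp/2=\Omega(1)$. The $\chi^2$ divergence between the two payoff laws, and hence their KL divergence, is $O(\varepsilon^2)$.

**Other rules.** The first box at which the rule violates regularity is reached with probability at least $0.96$. With probability at least $p/2$, the rule then makes a wrong decision with $|X_i-\sigma_i|\ge0.48$. By (4) and Appendix A, its gap is $\Omega(1/d)$, which is $\Omega(d\varepsilon)$.

Even if all values were observed, flipping one sign would give KL divergence only $O(\delta^2/p)=O(d^3\varepsilon^2)$. This is $O(d^4\varepsilon^2)$ times the gap.

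Both hypotheses of Lemma 5 hold for every rule, and the theorem follows. ∎

## C Proofs of Section 5

This appendix proves Theorem 4, again through Lemma 5. Let $d=n-1$ and $c=1/(8n)$, and let box $n$ be the free one. All values lie on the grid $c\mathbb Z$, so that the payoff does not identify the costs paid.

The free box has value $0$ with probability $1/2$, and is otherwise uniform on the grid points of $[1/4,1]$. Box $j\le d$ is uniform on the grid points of $[1/2,1]$ with probability

$$p_j=4c/3+s_j\varepsilon\in[c,3c/2],$$

and is otherwise $0$. Thus

$$\mathbb EX_j-c=\tfrac34s_j\varepsilon,\qquad \mathbb E(X_j-v)_+-c\le-c/4\quad\text{for }v\ge1/4.\tag{12}$$

Call a strategy *regular* if it opens the free box first and stops as soon as it finds a nonzero value.

**Regular strategies.** Such a strategy is described by the ordered list $S$ of paid boxes that it opens while seeing zeros. Let $\Pi_j$ be the product of $1-p_l$ over the boxes preceding $j$ in $S$. Then

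$$R=\mathbb EX_n+\tfrac38\varepsilon\sum_{j\in S}s_j\Pi_j.$$

Lemma 6 gives the required bound on the gap.

The payoff equals $-c|S|$ with probability at least $2/5$. Every other possible payoff is a grid point of $[1/4,1]$, and the free box gives each such point probability $\Omega(1/n)$. Conditional on which box first has a nonzero value, the payoff is uniform on at least $4n$ points.

Flipping one sign therefore changes the probability of each of these grid points by $O(\varepsilon/n)$, and that of $-c|S|$ by $O(\varepsilon)$. The $\chi^2$ divergence is $O(\varepsilon^2)$.

**Other strategies.** We show that the gap is $\Omega(n^{-3})$. This is clear for the strategy that opens nothing.

Suppose the strategy begins with a paid box. For every outcome,

$$Y\le X_n+\sum_{j\le d}I_j\big[(X_j-X_n)_+-c\big].$$

The first paid box is opened regardless of $X_n$. By (12),

$$R\le\mathbb EX_n+d\varepsilon-c/8\le\mathbb EX_n-c/16.$$

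The optimal value is at least $\mathbb EX_n$, so the gap is at least $c/16$.

Suppose instead that the strategy begins with the free box but continues after some first nonzero value. That history has probability $\Omega(n^{-2})$. By (12), stopping there would gain at least $c/4$. The gap is again $\Omega(n^{-3})$.

In all these cases the gap is $\Omega(d\varepsilon)$. With all values observed, flipping one sign gives KL divergence $O(n\varepsilon^2)$, which is $O(d^4\varepsilon^2)$ times the gap. Lemma 5 applies. ∎

## D Other Proofs

The first lemma is the standard hypercube argument, adapted to allow actions that are informative but costly.

**Lemma 5.** *Let $T\ge d^{10}$ and $\varepsilon=\varepsilon_0/\sqrt T$, where $\varepsilon_0\le10^{-3}$. Consider bandit instances indexed by $s\in\{\pm1\}^d$, with gaps $\Delta_s(\pi)$ and payoff laws $P_{s,\pi}$. Let $s^j$ denote $s$ with coordinate $j$ flipped. Suppose each action $\pi$ can be assigned a vector $a(\pi)\in\{\pm1\}^d$ such that, for all $s$ and $j$,*

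$$\Delta_s(\pi)\ge\gamma\varepsilon\,\#\{l:a_l(\pi)\ne s_l\},\qquad \mathrm{KL}(P_{s,\pi}\|P_{s^j,\pi})\le C\varepsilon^2\big(1+d^4\Delta_s(\pi)\big).$$

*Here $\gamma,C>0$ are absolute constants that do not depend on $\varepsilon_0$. If $\varepsilon_0$ is a sufficiently small constant, every learner has regret $\Omega(d\sqrt T)$ on some instance.*

*Proof.* We may assume that the regret is at most $d\sqrt T$ on every instance. By the chain rule, the KL divergence between the laws of the whole interaction under $s$ and $s^j$ is at most

$$C\varepsilon^2(T+d^5\sqrt T)\le2C\varepsilon_0^2\le1/2.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The expected numbers of rounds in which coordinate $j$ is wrong under these two instances therefore sum to at least $T/2$. Averaging over $s$ and summing over $j$ gives regret at least $\gamma\varepsilon dT/4$. ∎

In both applications, a regular action has $a_j=1$ exactly when $j\in S$. Any other action has gap $\Omega(d\varepsilon)$, so its vector may be chosen arbitrarily.

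**Lemma 6.** *Let $s\in\{\pm1\}^d$ and $0\le b_j\le1/(5d)$. For an ordered list $S$ of distinct indices, define*

$$\phi(S)=\sum_{j\in S}s_j\prod_{l\text{ before }j\text{ in }S}(1-b_l).$$

*Inserting an index with $s_j=1$ at any position, or deleting one with $s_j=-1$, increases $\phi$ by at least $16/25$.*

*Proof.* Inserting $j$ changes $\phi$ by $\Pi\,(s_j-b_j\phi(S'))$. Here $\Pi\ge4/5$ is the product over the preceding indices, and $S'$ is the list of the following ones. Since $|b_j\phi(S')|\le1/5$, the change has the sign of $s_j$ and magnitude at least $16/25$. ∎
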